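# Belief Propagation for Weighted b-Matching at Low Temperature: Exact Settling Exponents from a Unique LP Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

When the linear programming (LP) relaxation of a weighted $b$-matching problem has a unique optimum, max-product is known to converge if and only if that optimum is integral. We extend this theorem to belief propagation at every sufficiently large inverse temperature $\beta$, max-product being the case $\beta=\infty$, and we make its negative half quantitative. Fix an instance whose LP optimum is unique and fractional, and run the synchronous algorithm from uniform messages at a large finite $\beta$. After $O(\beta)$ iterations, a shortest-path formula in the reduced costs of the LP gives the log-odds of every belief, at every iteration, up to a bounded error. As a result, the beliefs reach the LP optimum, to a fixed tolerance, after $\Theta(e^{\beta\Delta})$ iterations. Here $\Delta>0$ is the longest edge of a minimum spanning tree on the fractional odd cycles and one extra point. We also find the settling exponent of each individual edge. The implied constants depend on the instance.

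## 1 Introduction

Weighted matching is one of the few problems on which loopy belief propagation (BP) can be analyzed for arbitrary graphs. Bayati, Shah and Sharma [3] treated the max-product form of BP on bipartite graphs. For general graphs with a unique LP optimum, Sanghavi, Malioutov and Willsky [1] proved that max-product finds the best matching if the relaxation is tight and fails to converge if it is loose.

The positive half of this theorem was also obtained by Bayati, Borgs, Chayes and Zecchina [4], and Park and Shin [6] extended it to other programs. The negative half was sharpened in [2] and by Even and Halabi [5]: even without uniqueness, the estimate on a fractional edge oscillates or is ambiguous. These statements do not give the size of the oscillation or say what becomes of it at positive temperature.

At positive temperature BP is the sum-product algorithm, which Salez [7] showed to converge for $b$-matchings on every finite graph. Its fixed point approaches an LP optimum as the temperature falls [8, 9]. Lelarge [8], who studied unweighted matchings, left the convergence time open. For simple matchings, the contraction arguments of [10, 11] bound it by $e^{\beta w_{\max}/2}$ up to factors polynomial in $\beta$ (see [12, Fact 4.7] for unequal weights). That bound is the same for tight and loose instances.

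We show that, for a fixed instance with a unique LP optimum, the LP governs this whole family of algorithms at low temperature. A tight instance is solved in a number of iterations that does not depend on $\beta$. For a loose instance and large finite $\beta$, we determine all log-odds after an initial $O(\beta)$ iterations, up to an additive constant. Each edge $e$, integral or fractional, has an explicit exponent $\tau_e\ge0$. Its belief settles in $\Theta(e^{\beta\tau_e})$ iterations if $\tau_e>0$, and in $O(\beta)$ iterations otherwise. At $\beta=\infty$ we recover the theorem of [1], together with an explicit positive lower bound on the oscillation at every iteration. The results concern synchronous, undamped BP started from uniform messages.

Several tools are borrowed. Reduced costs along alternating paths come from [1], the double cover from [4], and the monotonicity of the update from [7]. Our treatment of a Markov chain with exponentially small transitions is in the spirit of Freidlin and Wentzell [13] and Hajek [14].

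Section 2 extracts the relevant quantities from the LP, and Section 3 describes the algorithm. Section 4 states and proves the main result. Section 5 works out two small networks.

## 2 The LP Relaxation and Its Residual Graph

Let $G=(V,E)$ be a finite simple graph with weights $0\le w_e\le w_{\max}$, integer capacities $b_i\ge1$, and maximum degree $d_{\max}\ge1$. Write $E_i$ for the set of edges at $i$. The relaxation is
$$
\max\sum_e w_ex_e\qquad\text{s.t.}\qquad \sum_{e\in E_i}x_e\le b_i\ \ (i\in V),\qquad 0\le x_e\le1\ \ (e\in E).
$$
**We assume throughout that it has a unique optimum $x^*$.** It is *tight* if $x^*$ is integral and *loose* otherwise. We speak of 0-edges, 1-edges and fractional edges according to $x^*$. A node is *saturated* if its constraint holds with equality.

We need two standard facts. First, the fractional edges have value $1/2$ and form disjoint odd cycles of saturated nodes. Indeed, $x^*$ is a vertex, so there are at most as many fractional edges as saturated nodes that they touch. Each such node meets at least two of them, which forces disjoint cycles, and an even cycle could be perturbed. From now on, "cycle" means one of these cycles.

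Second, strict complementary slackness [15] provides a dual vector $z\ge0$, which we fix, such that $z_i>0$ exactly when $i$ is saturated. Moreover, the reduced weight
$$\rho_{ij}=w_{ij}-z_i-z_j$$
is positive on 1-edges, negative on 0-edges, and zero on fractional edges.

### Terminals and heights

The *residual graph* $\Gamma$ is a digraph with vertices $i^+,i^-$ for $i\in V$, and one more vertex $o$. Its arcs are:

- $i^-\to j^+$ and $j^-\to i^+$, of length $|\rho_{ij}|$, if $x^*_{ij}<1$;
- $i^+\to j^-$ and $j^+\to i^-$, of length $|\rho_{ij}|$, if $x^*_{ij}>0$;
- $i^-\to o$ and $o\to i^+$, of length $z_i$, for every $i$;
- $i^+\to o$ and $o\to i^-$, of length $0$, if $i$ is unsaturated.

Let $d$ be the shortest-path distance, which is finite, and let $r$ be the smallest positive arc length. Let $u\mapsto\bar u$ exchange $i^+$ with $i^-$ and fix $o$. Then $d(u,u')=d(\bar u',\bar u)$.

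Each cycle $C$ defines a *terminal* $\{i^\pm:i\in C\}$, also called $C$. There is one more terminal, the *ground* $g=\{o\}\cup\{i^\pm:i\text{ unsaturated}\}$. Every terminal has diameter zero and is closed under $u\mapsto\bar u$. Every arc of length zero lies inside a terminal. Hence $d$ is a metric on the terminals.

For $\tau\ge0$ define
$$
h_\tau(A)=\min\sum_{l}\big(d(A_{l-1},A_l)-\tau\big)_+,\qquad
\tau_A=\min\,\max_l\, d(A_{l-1},A_l),
$$
where both minima run over sequences of terminals from $A$ to $g$. Thus $h_\tau(A)>0$ exactly when $\tau<\tau_A$. For a loose instance put $\Delta=\max_C\tau_C$. This is the longest edge in a minimum spanning tree of the terminals. Since $d(C,g)\le\min_{i\in C}z_i$, we have $0<\Delta\le w_{\max}/2$.

Call a function $h$ on the terminals *admissible* if $h(g)=0$ and $|h(A)-h(B)|\le d(A,B)$ for all $A,B$. Each $h_\tau$ is admissible, because
$$|h_\tau(A)-h_\tau(B)|\le(d(A,B)-\tau)_+. \tag{1}$$
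For admissible $h$ and $\sigma=\pm1$, set
$$D_\sigma(u)=\min_A\{d(u,A)+\sigma h(A)\}.$$
This function has three properties.

- On a terminal $A$, it equals $\sigma h(A)$.
- The *reduced length* $\operatorname{len}(u\to u')+D_\sigma(u')-D_\sigma(u)$ of an arc is nonnegative. It vanishes along any path attaining $D_\sigma(u)$.
- The *gap* $D_\sigma(u)+D_{-\sigma}(\bar u)$ is nonnegative. Indeed, for some $A,B$ it equals $d(B,u)+d(u,A)+\sigma(h(A)-h(B))$.

### Predicted messages and edge exponents

For a node $i$ and a sign $s=\pm1$, define two levels
$$\zeta^+_{i,s}=z_i+D_s(i^+),\qquad \zeta^-_{i,s}=z_i-D_{-s}(i^-).$$
They satisfy $0\le\zeta^-_{i,s}\le\zeta^+_{i,s}$. Both vanish at an unsaturated node, and both equal $z_i+sh(C)$ on a cycle $C$. The *predicted message* is
$$
\hat a^{\,s}_{i\to j}=\begin{cases}\zeta^+_{i,s}&\text{if }x^*_{ij}<1,\\ \zeta^-_{i,s}&\text{if }x^*_{ij}>0.\end{cases}
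$$
Taking $h=h_\tau$, define for $e=ij$
$$L^s_e(\tau)=w_e-\hat a^{\,s}_{i\to j}-\hat a^{\,s}_{j\to i}.$$

If $e$ lies on a cycle $C$, then $L_e^s(\tau)=-2s\,h_\tau(C)$, and we put $\tau_e=\tau_C$. If $e$ is integral, its *margin* is
$$
M_e(\tau)=\min_s\ \operatorname{sign}(\rho_e)L^s_e(\tau)=|\rho_e|+D_{-1}(u)+D_{-1}(u').
$$
Here $(u,u')$ is $(i^+,j^+)$ for a 0-edge and $(i^-,j^-)$ for a 1-edge. The margin is continuous and nondecreasing, and it is positive once $h_\tau\equiv0$. We put $\tau_e=\min\{\tau\ge0:M_e(\tau)\ge0\}$. In a loose instance, $\max_e\tau_e=\Delta$.

Every sequence from $A$ to $g$ has a link of length at least $\tau_A$. Hence $h_\tau(A)\ge h_{\tau'}(A)+\tau'-\tau$ for $\tau\le\tau'\le\tau_A$. If $M_e(\tau')<|\rho_e|$, then a terminal attaining one of its two minima has positive height, so $M_e(\tau)\le M_e(\tau')-(\tau'-\tau)$ for $\tau\le\tau'$. It follows that
$$
h_\tau(C)\ge\tau_C-\tau,\qquad
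\begin{cases}M_e(\tau)\le\tau-\tau_e&\text{if }0\le\tau<\tau_e,\\ M_e(\tau)\ge\min\{|\rho_e|,\ \tau-\tau_e\}&\text{if }\tau\ge\tau_e.\end{cases} \tag{2}
$$

## 3 Belief Propagation for Weighted b-Matching

Give each $b$-matching $x$ a probability proportional to $e^{\beta w\cdot x}$. The factor graph has one variable per edge and one factor per node. We record the message $m$ from node $i$ to edge $ij$ as $a_{i\to j}=\beta^{-1}\log(m[0]/m[1])$.

For $v\in\mathbb R^m$ let
$$
Y_k=\sum_{|S|=k}e^{\beta\sum_{l\in S}v_l},\qquad Z_k=Y_0+\dots+Y_k,\qquad f_b(v)=\frac1\beta\log\frac{Z_b}{Z_{b-1}}.
$$
Let $v_{(k)}$ be the $k$-th largest entry of $v$ after padding it with infinitely many zeros. For $\beta=\infty$ set $f_b(v)=v_{(b)}$.

**BP at inverse temperature $\beta$**

- **(INIT)** Set $a^0=0$.
- **(ITER)** Compute $a^{t+1}=F(a^t)$, where $F(a)_{i\to j}=f_{b_i}\big((w_{ik}-a_{k\to i})_{ik\in E_i,\,k\ne j}\big)$. We call $w_{ik}-a_{k\to i}$ the *offer* to $i$ through $ik$.
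- **(ESTIM)** For $e=ij$ let $\ell^t_e=w_e-a^t_{i\to j}-a^t_{j\to i}$. The estimate is 1 if $\ell^t_e>0$ and 0 otherwise. For finite $\beta$ the belief is $\mu_e^t=1/(1+e^{-\beta\ell_e^t})$.

For $\beta=\infty$ this is the max-product algorithm of [1]. Put $\nu=d_{\max}/\beta$.

**Convention.** The letter $K$, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the instance and on $z$. They never depend on $\beta$, $t$ or $h$. In all lemmas, $\beta$ is finite and sufficiently large.

The first lemma is a quantitative form of the monotonicity properties used in [7].

**Lemma 1.** *Let $p_k=\partial f_b/\partial v_k$ and $\kappa=1-\sum_kp_k$. With constants depending only on $b$, $m$ and the number $c$ below:*

1. *$f_b\ge0$ and $|f_b-v_{(b)}|\le m/\beta$.*
2. *$e^{-\beta f_b}/b\le\kappa\le e^{-\beta f_b}$.*
3. *$0\le p_k\le Ke^{-\beta|v_k-v_{(b)}|}$. If at least $b-1$ of the other entries are at least $-c/\beta$, then also $p_k\ge K^{-1}e^{-\beta|v_k-v_{(b)}|}$.*

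*Proof.* Each $Z_k$ is within a factor $2^m$ of its largest term, which gives part 1.

Newton's inequalities say that $Y_k/\binom mk$ is log-concave in $k$. Hence so is $k!\,Y_k$. Suppose that $p+q=b+k$ and $0\le k<p,q<b$. Then $p!\,q!\le(b-1)!\,(k+1)!$, and therefore
$$Y_bY_k\le(1-1/b)\,Y_pY_q. \tag{3}$$

The sum $\sum_kp_k$ is the mean size of $S$ under the weights in $Z_b$, minus its mean size under those in $Z_{b-1}$. Rearranging gives
$$
\kappa=e^{-\beta f_b}\Big(1-Z_{b-1}^{-2}\sum_{k<b}(b-1-k)\,Y_bY_k\Big).
$$
The expansion of $Z_{b-1}^2$ contains exactly $b-1-k$ products $Y_pY_q$ with $p+q=b+k$. So (3) proves part 2.

For part 3, let a prime indicate that entry $k$ is omitted, with $Z'_{-1}=0$ and $v'_{(0)}=\infty$. Differentiation gives
$$
p_k=\theta\cdot\frac{e^{\beta v_k}Z'_{b-1}}{Z_b}\cdot\frac{Z'_{b-1}}{Z_{b-1}},\qquad \theta=1-\frac{Z'_bZ'_{b-2}}{(Z'_{b-1})^2}.
$$
By part 1, the two fractions are within constant factors of $e^{-\beta(v'_{(b)}-v_k)_+}$ and $e^{-\beta(v_k-v'_{(b-1)})_+}$. The product of these exponentials is $e^{-\beta|v_k-v_{(b)}|}$, because $v_{(b)}$ is the median of $v'_{(b)}$, $v_k$ and $v'_{(b-1)}$. Finally, (3) gives
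$$
\theta\,(Z'_{b-1})^2=Y'_{b-1}+\sum_{l=1}^{b-1}\big(Y'_{b-1}Y'_l-Y'_bY'_{l-1}\big)\ge Y'_{b-1}Z'_{b-1}/b.
$$
Thus $0\le\theta\le1$. Under the extra hypothesis, every smaller set extends to a set of size $b-1$ while losing at most a constant factor in weight. Then $Y'_{b-1}\ge Z'_{b-1}/K$, so $\theta$ is bounded below. ∎

The map $F$ sends the box of messages in $[0,w_{\max}+\nu]$ into itself. Its Jacobian has absolute row sums below 1 everywhere. So it has a unique fixed point $a^*$. The first assertion of the next lemma is known in various forms [8, 9]; we include a proof.

**Lemma 2.** *As $\beta\to\infty$, the beliefs at $a^*$ tend to $x^*$. On fractional edges, $a^*_{i\to j}=z_i+O(1/\beta)$.*

*Proof.* Let $v_e$, $e\in E_i$, be the offers to $i$ at the fixed point. Give each $S\subseteq E_i$ with $|S|\le b_i$ a probability proportional to $e^{\beta\sum_{e\in S}v_e}$. The marginals of this local law are the beliefs, so the beliefs are feasible for the LP.

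Pass to a subsequence along which the messages and local laws converge, and let $\mu$ be the limit of the beliefs. Each limiting local law is supported on sets of maximum total offer. In the limit put $y_i=(v_{(b_i)}+v_{(b_i+1)})/2$, and note that $v_{(b_i+1)}\le a_{i\to j}\le v_{(b_i)}$.

If $\mu_e>0$ for $e=ij$, then $v_e\ge v_{(b_i)}$, so $v_e+a_{i\to j}\ge2y_i$. Adding the same inequality at $j$ gives $w_e\ge y_i+y_j$. If $\mu_e<1$, then $v_e\le v_{(b_i+1)}$, which gives $w_e\le y_i+y_j$ in the same way. If $y_i>0$, then $i$ has at least $b_i$ positive offers, so $\mu$ saturates $i$. These are the complementary slackness conditions, so $\mu=x^*$.

Now let $i$ lie on a cycle. Its local law concentrates on two sets, each consisting of the 1-edges at $i$ and one fractional edge. Each has probability tending to $1/2$, so the two fractional offers differ by $o(1/\beta)$. On a fractional edge $e=ij$ the belief tends to $1/2$, so also $v_e-a^*_{i\to j}=o(1/\beta)$. Thus both messages from $i$ along the cycle equal some $y'_i+o(1/\beta)$, and $y'_i+y'_j=w_{ij}+o(1/\beta)$ around the cycle. The cycle is odd, so $y'_i=z_i+o(1/\beta)$. ∎

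## 4 Main Result: The LP Determines the Low-Temperature Dynamics

Let $s(t)=+1$ for odd $t$ and $s(t)=-1$ for even $t$. Given a tolerance $\gamma\in(0,1/2)$, the *settling time* $T_e(\beta)$ is the least $T$ such that $|\mu^t_e-x^*_e|\le\gamma$ for all $t\ge T$.

**Theorem 1.** *Suppose that the LP has a unique optimum.*

1. *Suppose that the LP is tight, and let $\varepsilon=\min_e|\rho_e|$. If $4d_{\max}/\varepsilon\le\beta\le\infty$ and $t\ge2w_{\max}/\varepsilon$, then the estimate is $x^*$, and $|\ell^t_e|\ge\varepsilon/2$ for every $e$.*

2. *Suppose that the LP is loose. There is a constant $K$, depending on the instance, for which the following hold.*

   *(a) If $K\le\beta<\infty$ and $t\ge K\beta$, then every edge satisfies*
   $$\Big|\ell^t_e-L_e^{s(t)}\Big(\frac{\log t}{\beta}\Big)\Big|\le\frac K\beta .$$

   *(b) If $K\le\beta\le\infty$ and $t\ge1$, then every edge of a cycle $C$ satisfies*
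   $$(-1)^t\ell^t_e\ \ge\ 2h_{(\log t)/\beta}(C)-K/\beta .$$
   *In particular, max-product satisfies $(-1)^t\ell_e^t\ge2d(C,g)>0$ for all $t\ge1$.*

   *(c) Fix $\gamma$ and let $\beta\to\infty$. Then $T_e(\beta)=\Theta(e^{\beta\tau_e})$ if $\tau_e>0$, and $T_e(\beta)=O(\beta)$ if $\tau_e=0$. Hence $\max_eT_e(\beta)=\Theta(e^{\beta\Delta})$. These constants may also depend on $\gamma$.*

Parts 1 and 2(b) at $\beta=\infty$ contain the main theorem of [1].

### Proof of Part 1: Tight instances are solved in bounded time

If $ij$ is a 0-edge and $i$ is saturated, then at least $b_i$ other edges at $i$ have $x^*>0$. If $ij$ is a 1-edge, then at most $b_i-1$ other edges at $i$ have $x^*=1$. So Lemma 1 gives, for any instance and any messages,
$$
\begin{aligned}
F(a)_{i\to j}&\ge\min\{\text{offers to $i$ with }x^*>0\}-\nu&&(ij\text{ a 0-edge, $i$ saturated}),\\
F(a)_{i\to j}&\le\max\{0,\ \text{offers to $i$ with }x^*<1\}+\nu&&(ij\text{ a 1-edge}).
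\end{aligned}\tag{4}
$$
This also holds at $\beta=\infty$, where $\nu=0$. At an unsaturated node, $F(a)_{i\to j}\ge0=z_i$.

Suppose that the LP is tight. Let $m_t$ be the largest of $z_i-a^t_{i\to j}$ over 0-edges and of $a^t_{i\to j}-z_i$ over 1-edges. Then $m_0\le w_{\max}$, and (4) gives $m_{t+1}\le(m_t-\varepsilon)_++\nu$. Since $\nu\le\varepsilon/4$, we get $m_t\le\varepsilon/4$ for $t\ge2w_{\max}/\varepsilon$. Therefore $\operatorname{sign}(\rho_e)\,\ell^t_e\ge\varepsilon-2m_t\ge\varepsilon/2$. ∎

### Proof of Part 2: Loose instances oscillate for an explicit time

We hold the oscillation on each cycle at a prescribed height and compute how much one iteration would change it. This produces lower and upper barriers for the actual run.

A *state* is a pair $\alpha=(i\to j,s)$ with $s=\pm1$. A vector $U$ indexed by states encodes two message vectors, $a^{(s)}=a^*+sU_{\cdot,s}/\beta$. Define
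$$\Phi(U)_{(i\to j,s)}=s\beta\big(F(a^{(-s)})_{i\to j}-a^*_{i\to j}\big).$$
Then $\Phi(0)=0$. The Jacobian $P(U)$ of $\Phi$ has the entry $p_k$ of Lemma 1 in row $(i\to j,s)$ and column $(k\to i,-s)$. It is nonnegative, with row sums $1-\kappa<1$. Hence $\Phi$ preserves order and is nonexpansive in the maximum norm. Its second derivatives are differences of covariances of indicator variables, so they are $O(1)$.

Let $Q$ be the set of states whose edge is fractional. For admissible $h$, the *pinned vector* $U(h)$ is defined by
$$
U_\alpha=\beta h(C)\quad(\alpha\in Q\text{ on the cycle }C),\qquad U_\alpha=\Phi(U)_\alpha\quad(\alpha\notin Q).
$$
It exists and is unique for the same reasons as $a^*$. It is smooth in $h$ by the implicit function theorem, and $U(0)=0$.

We connect states to $\Gamma$ as follows. If $x^*_{ij}<1$, the state $\alpha=(i\to j,s)$ has *position* $(i^+,s)$ and *excess* $\xi(\alpha)=a^{(s)}_{i\to j}-z_i$. If $x^*_{ij}>0$, it has position $(i^-,-s)$ and excess $z_i-a^{(s)}_{i\to j}$. A state in $Q$ has both positions, each with its own excess. The predicted excess at position $(u,\sigma)$ is $D_\sigma(u)$.

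Let $(u,\sigma)$ be $(i^+,s)$ or $(i^-,-s)$, and let the arc $u\to u'$ come from the edge $ik$. Then $\alpha'=(k\to i,-s)$ has position $(u',\sigma)$, and
$$\text{offer through }ik\ =\ z_i\pm\big(\operatorname{len}(u\to u')+\xi(\alpha')\big), \tag{5}$$
where the sign is that of $u$. The arc $i^-\to o$ fits the same formula if we assign it the offer $0$ and take $\xi=0$ at $o$.

**Lemma 3.** *The messages encoded by $U(h)$ satisfy $a^{(s)}=\hat a^{\,s}+O(1/\beta)$ and $F(a^{(-s)})=\hat a^{\,s}+O(1/\beta)$.*

*Proof.* On $Q$ the first claim follows from Lemma 2. Off $Q$ the two claims coincide.

Let $\alpha\notin Q$ have position $(u,\sigma)$. By (4) and (5), some arc $u\to u'$ satisfies
$$\xi(\alpha)\ge\operatorname{len}(u\to u')+\xi(\alpha')-\nu.$$
(If $u=i^+$ with $i$ unsaturated, use the arc $i^+\to o$.) When $\alpha'$ is another state outside $Q$, the arc has length at least $r>\nu$, so the excess strictly decreases. Repeating the step therefore reaches $Q$ or $o$ without revisiting a state. Summing gives $\xi(\alpha)\ge D_\sigma(u)-O(1/\beta)$.

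By (5), offers through edges with $x^*>0$ are thus at least $\zeta^+_{i,s}-O(1/\beta)$. Offers through edges with $x^*<1$ are at most $\zeta^-_{i,s}+O(1/\beta)$. There are three kinds of nodes.

- An unsaturated node has at most $b_i-1$ edges with $x^*>0$, and $\zeta^-=0$. All its outputs are $O(1/\beta)$, as predicted.
- A cycle node has $b_i-1$ 1-edges and two fractional edges, and $\zeta^+=\zeta^-$. Whichever edge is omitted, the $b_i$-th largest remaining offer is this common level up to $O(1/\beta)$, as predicted.
- Any other node has exactly $b_i$ 1-edges and no fractional edge. The separation of the offers makes both bounds in (4) equalities up to $O(1/\beta)$. Hence $\xi(\alpha)\le\operatorname{len}(u\to u')+\xi(\alpha')+O(1/\beta)$ for every arc leaving $u$.

In the last case, follow a path attaining $D_\sigma(u)$ until it first meets a terminal, where one of the first two cases applies or $\xi=0$. This gives $\xi(\alpha)\le D_\sigma(u)+O(1/\beta)$. ∎

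Regard $P(U(h))$ as a Markov chain on states that dies with the missing probability $\kappa$. For $\alpha\in Q$ and a cycle $B$, let $q(\alpha,B)$ be the probability that its first visit to $Q$ after time 0 is on $B$. Let $q(\alpha,g)$ be the probability that it dies first.

For $\alpha=(i\to j,s)\in Q$, let $\alpha^\flat=(k\to i,-s)$, where $ik$ is the other fractional edge at $i$. The map $\alpha\mapsto\alpha^\flat$ permutes $Q$. Since $C$ is odd, each *orbit* on $C$ has $2|C|$ states, one for every node of $C$ and every sign.

For distinct terminals define
$$
R_{AB}=e^{-\beta(d(A,B)-|h(A)-h(B)|)},\qquad J_{AB}=R_{AB}-e^{-\beta d(A,B)}.
$$
Let $J=\max J_{AB}$ and $R=\max\{e^{-\beta r},\max R_{AB}\}\le1$.

**Lemma 4.** *Let $A$ be a cycle and $B\neq A$ a terminal.*

1. *From any state, the expected time until the chain is in $Q$ or dies is $O(1)$.*
2. *From $\alpha\in Q$, it moves to $\alpha^\flat$ with probability $1-O(R)$.*
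3. *If $d(A,B)<d(A,B')+d(B',B)$ for every third terminal $B'$, then each orbit on $A$ contains a state with $q(\alpha,B)\ge R_{AB}/K$.*
4. *For $\alpha\in Q$ on $A$, we have $q(\alpha,B)\le K\sum\prod_lR_{A_{l-1}A_l}$, where the sum is over sequences of distinct terminals from $A$ to $B$.*

*Proof.* The *cost* of a transition is the distance between the predicted output and the predicted offer that the transition follows. Death counts as following the offer 0, that is, the arc $i^-\to o$. By Lemmas 1 and 3, every transition has probability at most $Ke^{-\beta\,\mathrm{cost}}$.

From position $(u,\sigma)$, call a transition *direct* if it follows an arc leaving $u$. By (5), its cost is the reduced length of that arc. Any other transition first *switches* to $(\bar u,-\sigma)$ and then follows an arc leaving $\bar u$. Its offer lies beyond the other level $\zeta^\pm$, so its cost is the gap at $(u,\sigma)$ plus the reduced length of that arc.

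At a saturated node, a direct transition also has probability at least $K^{-1}e^{-\beta\,\mathrm{cost}}$. For death this is Lemma 1(2). Otherwise, removing the two edges involved leaves at least $b_i-1$ edges with $x^*>0$. Their offers are at least $-O(1/\beta)$, so Lemma 1(3) applies.

In particular, from a state at a cycle node, the chain steps onto that cycle with probability at least $1/K$. At an unsaturated node, it dies with probability at least $1/K$ by Lemma 1(2).

*Part 1.* Follow a path attaining $D_\sigma(u)$ to its first terminal vertex, and then take the step just described if needed. There are boundedly many transitions, each of probability at least $1/K$.

*Part 2.* A state of $Q$ on $A$ has both positions, so each transition is direct for one of them. Every transition other than the one to $\alpha^\flat$ follows an arc $u\to u'$ of length at least $r$. If $B'$ attains $D_\sigma(u')$, its cost is
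$$\operatorname{len}(u\to u')+d(u',B')+\sigma(h(B')-h(A)).$$
This is at least $r$ if $B'=A$, and at least $d(A,B')-|h(A)-h(B')|$ otherwise.

*Part 3.* Take a shortest path from $A$ to $B$ with no interior vertex in a terminal. Let $u$ be its first vertex, and choose $\sigma$ with $\sigma(h(B)-h(A))\le0$. Each orbit on $A$ contains a state with position $(u,\sigma)$. From that state, the chain can follow the path by direct transitions of total cost $d(A,B)-|h(A)-h(B)|$. It is then absorbed at $B$ with probability at least $1/K$.

*Part 4.* Erase loops by splitting a trajectory at successive last visits. The loops at each retained state contribute at most the expected number of visits to that state before absorption, which is $O(1)$ by part 1. It therefore suffices to bound the boundedly many trajectories that repeat no state.

Cut such a trajectory at its switches. This gives walks $\pi_1,\dots,\pi_k$ in $\Gamma$, where $\pi_l$ runs from $u_l$ to $u'_l$ with sign $\sigma_l$. We have $u_1\in A$, $u'_k\in B$, $u_{l+1}=\bar u'_l$ and $\sigma_{l+1}=-\sigma_l$.

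Put $c_l=D_{\sigma_l}(u'_l)$, and let $A_l$ attain it, with $A_k=B$. Put $A_0=A$ and $c_0=-\sigma_1h(A)$. The reduced lengths and gaps telescope to
$$\text{total cost}=\sum_{l=1}^k\big(c_{l-1}+\operatorname{len}(\pi_l)+c_l\big).$$
Here $c_l=d(u'_l,A_l)+\sigma_lh(A_l)$. By the symmetry of $\Gamma$, also $c_{l-1}=d(A_{l-1},u_l)-\sigma_lh(A_{l-1})$. So the $l$-th summand is at least
$$d(A_{l-1},A_l)-|h(A_{l-1})-h(A_l)|\ \ge 0.$$
Deleting the stretches between repeated terminals proves the claim. ∎

**Lemma 5 (drift).** *The vector $\delta=\Phi(U(h))-U(h)$ vanishes off $Q$ and is $O(J)$ on $Q$. For each orbit $\Omega$ on a cycle $A$,*
$$
\sum_{\alpha\in\Omega}\delta_\alpha\ \le\ K\!\!\sum_{B:\,h(B)>h(A)}\!\!J_{AB}\ -\ \frac1K\!\!\sum_{B:\,h(B)<h(A)}\!\!J_{AB}\ +\ KRJ .
$$

*Proof.* Consider the admissible functions $\lambda h$ for $0\le\lambda\le1$. The derivative $U'$ of $U(\lambda h)$ equals $\beta h$ on $Q$ and satisfies $U'=PU'$ off $Q$. It is therefore the expected value of $\beta h$ at absorption, with death counted as $g$. The drift is zero at $\lambda=0$, so for $\alpha\in Q$ on $A$,
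$$\delta_\alpha=\sum_{B\ne A}\beta\big(h(B)-h(A)\big)\int_0^1q_\lambda(\alpha,B)\,d\lambda. \tag{6}$$

We have $R_{AB}(\lambda)\le R$ and $\beta|h(A)-h(B)|\int_0^1R_{AB}(\lambda)\,d\lambda=J_{AB}$. For a sequence from $A$ to $B$ with $k\ge2$ links, the triangle inequality for the height differences gives
$$\beta|h(A)-h(B)|\int_0^1\prod_lR_{A_{l-1}A_l}(\lambda)\,d\lambda\le kRJ. \tag{7}$$
By Lemma 4(4), the term for $B$ in (6) thus has absolute value at most $K(J_{AB}+RJ)$.

Now let $h(B)<h(A)$, so that all terms for $B$ are nonpositive. If the hypothesis of Lemma 4(3) holds, their sum over $\Omega$ is at most $-J_{AB}/K$. Otherwise $d(A,B)=d(A,B')+d(B',B)$ for a third terminal $B'$. Then $R_{AB}(\lambda)\le R_{AB'}(\lambda)R_{B'B}(\lambda)$, so (7) gives $J_{AB}\le2RJ$. The last term of the claimed bound absorbs this case. ∎

**Lemma 6 (upper barrier).** *There is a constant $\eta^*\in(0,1)$ with the following property. For $0<\eta\le\eta^*$ and $\tau=\beta^{-1}\log(1/\eta)$, there is a vector $W(\eta)$ such that*
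$$\Phi(W)\le W-\eta/2,\qquad W=U(h_\tau)+O(1),$$
*and $W_\alpha\le K\eta e^{\beta\tau_C}$ for $\alpha\in Q$ on $C$. The constants do not depend on $\eta$.*

*Proof.* Let there be $n$ cycles, and let $K_1\ge1$ be the constant of Lemma 5. Put $\Lambda=\max\{2nK_1^2,4|V|K_1\}$ and $\eta_k=\Lambda^{n+1-k}\eta$. The height difference at which $J_{AB}$ equals $\eta_k$ is
$$\omega_k(A,B)=\beta^{-1}\log\big(1+\eta_ke^{\beta d(A,B)}\big).$$

*Choice of heights.* Start with $A_0=g$ and $h(g)=0$. At step $k=1,\dots,n$, minimize $h(A_l)+\omega_k(A_l,A)$ over $l<k$ and unused terminals $A$. Call the minimizing terminal $A_k$. Let $h(A_k)$ be the larger of this minimum and $h(A_{k-1})$.

The heights are nondecreasing, and each $A_k$ has a strictly lower terminal $A_l$ with $J_{A_lA_k}\ge\eta_k$. For any $l<k$, the pair $(l,A_k)$ was a candidate at every step from $l+1$ to $k$. Hence $h(A_k)\le h(A_l)+\omega_{l+1}(A_l,A_k)$, that is,
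$$J_{A_lA_k}\le\eta_{l+1}\qquad(l<k).$$
Thus $J\le\eta_1=O(\eta)$ and $R\le\eta_1+e^{-\beta r}$. For small $\eta^*$ and large $\beta$, all $R_{AB}$ are at most 1, so $h$ is admissible.

By Lemma 5, the total drift on an orbit $\Omega$ of $A_k$ is at most $K_1n\eta_{k+1}-\eta_k/K_1+K_1RJ$. Since $|\Omega|\le2|V|$, the choice of $\Lambda$ makes the mean drift satisfy
$$\bar\delta_\Omega\le-\eta+O(R\eta).$$

*Spreading the drift.* Write $P=P(U(h))$. On each orbit choose $c$, vanishing at one state, with $c_\alpha-c_{\alpha^\flat}=\delta_\alpha-\bar\delta_\Omega$. Extend it off $Q$ by solving $c=Pc+\eta$ there. Lemmas 5 and 4(1) give $c=O(\eta)$.

Set $W=U(h)+c$. Taylor's formula gives
$$\Phi(W)-W=\delta+Pc-c+O(\eta^2).$$
Off $Q$ this is $-\eta+O(\eta^2)$. On an orbit $\Omega$ it is $\bar\delta_\Omega+O(R\eta+\eta^2)$, by Lemma 4(2). Both are at most $-\eta/2$ for small $\eta^*$ and large $\beta$.

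*Size of the barrier.* Each $\omega_k(A,B)$ lies between $(d(A,B)-\tau)_+$ and that number plus $O(1/\beta)$. The links chosen in the construction give $h\ge h_\tau$ by induction. The bound $|h(A)-h(B)|\le\omega_1(A,B)$ gives $h\le h_\tau+O(1/\beta)$. The predicted messages are 1-Lipschitz in $h$, so Lemma 3 gives $W=U(h_\tau)+O(1)$.

Finally, sum $\omega_1$ along a sequence attaining $\tau_C$. This gives $\beta h(C)\le n\eta_1e^{\beta\tau_C}$, and the last claim follows. ∎

We now compare these vectors with the actual run. Let $X^t$ encode $a^t$ with sign $s(t)$ and $a^{t+1}$ with sign $s(t+1)$. Then $X^{t+1}=\Phi(X^t)$. For $t\ge1$ put $\tau=(\log t)/\beta$.

*Lower bound.* All outputs of $F$ are nonnegative, and $F$ reverses order. So for any $U$, both message vectors encoded by $\Phi^2(U)$ lie between $a^0=0$ and $a^1=F(0)$. Thus $\Phi^2(U)\le X^0$, and $\Phi^{t+2}(U)\le X^t$. Taking $U=0$ shows that $X^t\ge0$.

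Next take $U=U(h_\tau)$. By (1) we have $J\le e^{-\beta\tau}=1/t$. By Lemma 5 and nonexpansiveness, each application of $\Phi$ moves the iterates of $U$ by $O(1/t)$. Therefore
$$X^t\ge U(h_\tau)-O(1)\qquad(t\ge1). \tag{8}$$

*Upper bound.* If $X^t\le W(\eta)+c$ for a scalar $c\ge0$, then Lemma 6 gives $X^{t+1}\le W(\eta)+(c-\eta/2)_+$. Initially $X^0\le W(\eta^*)+O(\beta)$. Since $h_\tau$ is Lipschitz in $\tau$, Lemmas 3 and 6 give $W(\eta)=W(\eta/2)+O(1)$.

Use the barriers for $\eta^*,\eta^*/2,\eta^*/4,\dots$ in turn, and sum the waiting times. For each of these values of $\eta$, we get $X^t\le W(\eta)$ for all $t\ge K_2(\beta+1/\eta)$, where $K_2$ is a constant. When $t\ge K\beta$ with $K$ large enough, we may choose $\eta=\Theta(1/t)$. Hence, for $t\ge K\beta$,
$$
X^t\le U(h_\tau)+O(1),\qquad 0\le X^t_\alpha\le Ke^{\beta\tau_C}/t\quad(\alpha\in Q\text{ on }C). \tag{9}
$$

*Statement (a).* By (8), (9) and Lemma 3, $a^t=\hat a^{\,s(t)}+O(1/\beta)$, where the prediction uses $h_\tau$. Substitute this into $\ell^t_e$.

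*Statement (b).* On $C$, inequality (8) and Lemma 2 give $s(t)(a^t_{i\to j}-z_i)\ge h_\tau(C)-O(1/\beta)$. Add the two directions of the edge and use $w_{ij}=z_i+z_j$. For max-product, fix $t$ and let $\beta\to\infty$. By Lemma 1(1) and nonexpansiveness, the messages at $\beta$ and at $\infty$ differ by at most $t\nu$. Also $h_0(C)=d(C,g)$.

*Statement (c).* Let $N$ be a large constant depending on the instance and on $\gamma$.

Suppose that $\tau_e>0$, and take $t$ between $e^{\beta\tau_e}/(2N)$ and $e^{\beta\tau_e}/N$. For large $\beta$ this range contains both parities and lies above $K\beta$. If $e$ is fractional, then (b) and (2) give $\beta|\ell^t_e|\ge2\log N-K$. If $e$ is integral, then (a) and (2) give $\operatorname{sign}(\rho_e)\beta\ell^t_e\le K-\log N$ for one parity. In both cases $|\mu^t_e-x^*_e|>\gamma$, which proves the lower bound.

Now let $e$ be any edge and let $t\ge N(\beta+e^{\beta\tau_e})$. If $e$ is integral, then (a) and (2) give
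$$\operatorname{sign}(\rho_e)\,\beta\ell_e^t\ge\min\{\beta|\rho_e|,\log N\}-K.$$
If $e$ is fractional, then by (9) the log-odds $\beta\ell^t_e$ is within $2K/N$ of its value at the fixed point. That value tends to 0 by Lemma 2. In both cases $|\mu^t_e-x^*_e|\le\gamma$ for large $\beta$. This completes the proof of Theorem 1. ∎

## 5 Time Scales in Two Small Networks

Both examples have all $b_i=1$.

**Example 1 (three time scales).** Take a triangle $C_1$ with weights 10 and a disjoint triangle $C_2$ with weights 2. Join them by one bridge of weight 4. The unique LP optimum is $1/2$ on both triangles and 0 on the bridge, with $z=5$ on $C_1$ and $z=1$ on $C_2$.

The distances are $d(C_1,C_2)=2$, $d(C_2,g)=1$ and $d(C_1,g)=3$. Hence
$$h_\tau(C_2)=(1-\tau)_+,\qquad h_\tau(C_1)=(2-\tau)_++(1-\tau)_+ .$$
For $\tau\le1$, the margin of the bridge is $2-h_\tau(C_1)-h_\tau(C_2)=3\tau-2$. Theorem 1 gives the following settling times.

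| Edges | LP value | Settling time |
|---|---|---|
| bridge | $0$ | $\Theta(e^{2\beta/3})$ |
| $C_2$ | $1/2$ | $\Theta(e^{\beta})$ |
| $C_1$ | $1/2$ | $\Theta(e^{2\beta})$ |

So an integral edge can also oscillate for an exponentially long time. Without the bridge, $C_1$ would need $\Theta(e^{5\beta})$ iterations, which matches the exponent of the general contraction bound. An edge that the LP optimum does not use thus lowers the exponent from 5 to 2.

**Example 2 (the initial period is needed).** Take a triangle $C$ with weights 4, and join a fourth node to two of its corners by edges of weight 1. The unique LP optimum is $1/2$ on $C$ and 0 elsewhere, and $d(C,g)=1$. Hence $|L^s_e(\tau)|\le2$ on $C$.

Direct calculation shows that max-product returns to $a^2=0$, so it has $|\ell^t_e|=4$ on $C$ forever. At finite $\beta$, the messages stay within $t\nu=3t/\beta$ of those of max-product. So $|\ell_e^t|\ge3$ for all $t\le\beta/6$. The linear waiting time in Part 2(a) therefore has the best possible order, and the inequality in Part 2(b) can be strict for max-product.
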